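# EXISTENCE VERSUS COLLAPSE FOR PERIODIC OPTIMAL CONTROL PROBLEMS GOVERNED BY SEMILINEAR HEAT EQUATIONS IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-periodic quadratic tracking problem for $y'-\Delta y+f(y)=u$ in a bounded $C^2$ domain of $\mathbb R^3$, with $u$ supported in an open set $\omega$. Let $\mathcal F$ be the Banach space of $C^3$ functions whose third derivative vanishes at infinity. For a generic $f\in\mathcal F$ the problem collapses. If $\omega$ is the whole domain, its value equals that of the same problem for the integrator $y'=u$. For any $\omega$, a generic target admits no optimal pair, not even a local one for the $L^2$ distance between states. Among the focusing $f\in\mathcal F$ that satisfy the Ambrosetti–Rabinowitz condition, we find the sharp threshold. With $F(r)=\int_0^rf$, every feasible problem has an optimal pair if $\limsup_{|r|\to\infty}rf(r)/F(r)<6$, while the collapse occurs for some $f$ with this upper limit equal to $6$. For $f(r)=-r^3$, we prove that weak local minimizers are $L^2$-local minimizers, and that optimal pairs exist when the optimal value is small.

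## 1. Introduction

**Notation:** Throughout, $\Omega\subset\mathbb R^3$ is a bounded domain of class $C^2$, $\omega\subset\Omega$ is open and nonempty, $T>0$ and $Q=(0,T)\times\Omega$. Put $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ and
$$W=\{y\in W^{1,2}([0,T];H):y(0)=y(T)\},\qquad Y=W\cap L^2(0,T;H^2(\Omega)\cap V).$$
The space $Y$ embeds in $C([0,T];V)$ and in $L^{10}(Q)$. It embeds compactly in $L^2(Q)$, and hence in $L^6(Q)$. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$ and $\|\cdot\|_q$ for the $L^q$ norm in the space variable. The ball with center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$.

**Problem:** Given $\alpha>0$ and $y_d\in L^2(Q)$, we consider
$$(P)\qquad \inf_{(y,u)\in Y\times L^2(Q)}J(y,u),\qquad J(y,u)=\|y-y_d\|_Q^2+\alpha\|u\|_Q^2,$$
subject to
$$\mathcal Sy:=y'-\Delta y+f(y)=u,\qquad u=0\ \text{ a.e. outside }(0,T)\times\omega. \tag{1.1}$$
The periodicity constraint is part of the definition of $Y$. We use the following terms.

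(a₁) A pair satisfying (1.1) is *admissible*. It is *optimal* if it minimizes $J$ among admissible pairs. We write $\inf J$ for the value of $(P)$.

(a₂) An admissible pair is a *weak local minimizer* if it minimizes $J$ among the admissible pairs close to it in $Y\times L^2(Q)$.

(a₃) An admissible pair $(y^*,u^*)$ is an *$L^2$-local minimizer* if it minimizes $J$ among the admissible pairs with $\|y-y^*\|_Q$ small. Such a pair is in particular a strong local minimizer in the usual sense, where the states are uniformly close. Every optimal pair is an $L^2$-local minimizer.

**Assumptions:** Let $F(r)=\int_0^rf$. We always assume (H1). Condition (H2) is used only where it is stated.

(H1) $f\in C^1(\mathbb R)$ and $|f'(r)|\le C(1+r^2)$.

(H2) $F(r)<0$ for large $|r|$, and $\liminf_{|r|\to\infty}rf(r)/F(r)>2$.

Under (H2) we set
$$\theta(f)=\limsup_{|r|\to\infty}\frac{rf(r)}{F(r)},\qquad b(f)=\limsup_{|r|\to\infty}\frac{|f(r)|}{|r|^3}.$$
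We also use the Banach space
$$\mathcal F=\Big\{f\in C^3(\mathbb R):\lim_{|r|\to\infty}f'''(r)=0\Big\},\qquad \|f\|_{\mathcal F}=\sum_{j=0}^2|f^{(j)}(0)|+\sup|f'''|.$$

(b₁) Under (H1), $\mathcal S:Y\to L^2(Q)$ is continuous. For $y\in Y$, the energy $\mathcal E(t)=\int_\Omega[\frac12|\nabla y|^2+F(y)]\,dx$ is absolutely continuous, with $\mathcal E'=\langle\mathcal Sy-y',y'\rangle_H$. Integration over a period gives
$$\|y'\|_Q\le\|\mathcal Sy\|_Q. \tag{1.2}$$

(b₂) If $f\in\mathcal F$, then $f^{(j)}(r)=o(|r|^{3-j})$ for $j\le3$. Cutting off and mollifying therefore shows that $C_c^\infty(\mathbb R)$ is dense in $\mathcal F$. Every $f\in\mathcal F$ satisfies (H1), and also the hypothesis placed on the nonlinearity by Liu and Wang [12].

(b₃) Condition (H2) is the Ambrosetti–Rabinowitz condition for a focusing nonlinearity. For $f(r)=-|r|^{p-1}r$ with $1<p\le3$, it holds with $\theta(f)=p+1$. For the example $f(r)=-r^3-8\pi^3\cos r$ of [12], it holds with $\theta(f)=4$ and $b(f)=1$.

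**Main results:**

*Collapse.* There is a dense $G_\delta$ subset $\mathcal R$ of $\mathcal F$, independent of $\Omega,\omega,T,\alpha$ and $y_d$, with the following properties. Let $f\in\mathcal R$. Then any reaction term supported in $\omega$ can be added to the state equation, at no cost in the limit. If $\omega=\Omega$, then
$$\inf J=\min_{z\in W}\big(\|z-y_d\|_Q^2+\alpha\|z'\|_Q^2\big), \tag{1.3}$$
so that both the Laplacian and the nonlinearity disappear. For any $\omega$, the problem $(P)$ has no $L^2$-local minimizer unless the time average of $y_d$ belongs to $H^2(\omega)$.

*Existence.* Assume (H2) and $\theta(f)<6$. Then every weak local minimizer is an $L^2$-local minimizer. If an admissible pair exists and $b(f)\inf J<\varepsilon_*T$, where $\varepsilon_*>0$ depends only on $\Omega$ and $\theta(f)$, then an optimal pair exists. No smallness is needed when $b(f)=0$, in particular when $f\in\mathcal F$.

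*Sharpness.* The set $\mathcal R$ contains a strictly decreasing function $f$ that satisfies $f(0)=0$, (H2) and $\theta(f)=6$.

These are Theorems 3.1, 3.2, 4.1 and 4.2 below. We add three comments.

(c₁) The threshold $6$ is the Sobolev exponent, although all nonlinearities here grow at most cubically. Growth alone does not decide the question. An element of $\mathcal R$ can be arbitrarily close to $0$ in $\mathcal F$, whereas the much larger nonlinearity $-r^3$ admits optimal pairs for all small targets.

(c₂) The elements of $\mathcal R$ are obtained by a limiting construction and are not given by a formula. We treat only the Laplacian in three dimensions, with $f$ independent of $t$.

(c₃) For $f(r)=-r^3$, we do not know whether an optimal pair exists for every target.

**Motivations:** Liu and Wang [12] derived second order necessary and sufficient conditions for weak local minimizers of a class of periodic problems whose state equation need not be well posed. When $y_d$ is constant and $f\in\mathcal F$, the problem $(P)$ belongs to that class. They left two questions open. One is whether optimal pairs exist ([12, Sect. 2]). The other is whether their theory extends to strong local minimizers ([12, note (c₁)]).

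We take up both, measuring the distance between states in the norm of the cost. Under the hypotheses of [12] alone, the answers are negative. An extremal can satisfy the second order sufficient condition and still be beaten by admissible pairs with $L^2$-close states (Remark 3.3). For quadratic costs and $f\in\mathcal F$ satisfying (H2) and $\theta(f)<6$, both answers are positive.

**Strategy and novelty:** The periodic constraint leaves the initial state free. A state may therefore carry, at all times, narrow spikes of large energy and small $L^2$ norm. If $f(r)$ is close to $-3\varepsilon^2r^5$ for $|r|$ up to a small multiple of $1/\varepsilon$, such a spike acts as a point charge. A lower order perturbation of $f$ lets us prescribe how this charge responds to the surrounding value of the state. The bound on $f'''$ forces the charges to be large, so we use them in nearly cancelling pairs. Arrays of such pairs then imitate an arbitrary reaction term. To obtain (1.3), we use this term to build walls that cut $\Omega$ into independent cells.

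For existence, we need an $H^1$ bound from an $L^2$ bound, which is supercritical for cubic growth. When $\theta(f)<6$, a local Pohozaev inequality shows that large energy in a ball must be present on every surrounding spherical shell. On a well chosen thin shell the problem scales like a two-dimensional one, where the $L^2$ norm is critical.

**Previous works:** Treating state and control as independent variables in non-well-posed problems goes back to Lions [11]; see also [10]. There, existence is obtained from costs that contain a high power of the state. Amann and Quittner [2] proved existence for superlinear equations with a prescribed initial state and a final observation. Casas and Wachsmuth [7] and Vexler [16] treat quadratic costs under one-sided conditions on $f$, which exclude (H2). First order conditions for periodic problems are given in [17], and strong local minimizers of well-posed parabolic problems are studied in [4].

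Several of our tools have known sources.

- Small inclusions producing an extra term in an equation appear in Cioranescu and Murat [9]. Closure theorems of a similar flavor, for variable conductivities, are due to Camar-Eddine and Seppecher [6]. In those works the medium varies along the sequence. Here the equation is fixed and has constant coefficients, and the state itself creates the microstructure.
- The approximation of point interactions by resonant potentials is classical [1]. A nonlinear version is in [5].
- Lemma A.1 is the usual first order computation for a perturbed critical equation, as in [3].
- Combining the identity of Pohozaev [13] with a good choice of sphere is an idea of Serrin and Zou [14] and Souplet [15].
- The energy argument in Proposition 4.4 follows Cazenave and Lions [8].

**Plan of the work:** Section 2 constructs the set $\mathcal R$. Section 3 proves the collapse. Section 4 proves existence and the sharpness of the threshold. Two auxiliary lemmas are proved in the Appendix.

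## 2. A residual set of nonlinearities

The building block is a family of small functions, indexed by the local value $s$ of the state, which produces a source $\phi(s)$ on a small ball.

**Definition 2.1.** Let $n\ge1$ be an integer, let $I=[-n,n]$, and let $\phi$ be a polynomial with rational coefficients. An *$(n,\phi)$-cell* for $f$ is a triple $(\delta,\rho,w)$ such that $0<\delta<1/n$, $0<\rho<\delta^3/n^2$, $w\in C^1(I;H^2(\mathbb R^3))$, $w(s)=0$ outside $B_{2\delta}$, and
$$\sup_{s\in I}\big(\|w(s)\|_2+\|\partial_sw(s)\|_2\big)<\delta^{3/2}/n, \tag{2.1}$$
$$\sup_{s,d}\big\|-\Delta w(s)+f(s+d+w(s))-f(s+d)-\phi(s)1_{B_\delta}\big\|_2<\delta^{3/2}/n. \tag{2.2}$$
Here and below, $\sup_{s,d}$ is taken over all $s\in I$ and all measurable $d:\mathbb R^3\to[-1,1]$ that vanish on $B_\rho$.

Let $\mathcal U_{n,\phi}$ be the set of $f\in\mathcal F$ that have an $(n,\phi)$-cell. For a fixed cell, (2.2) involves $f$ only on a bounded interval, because $H^2(\mathbb R^3)\subset L^\infty(\mathbb R^3)$. Hence $\mathcal U_{n,\phi}$ is open. Define
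$$\mathcal R=\bigcap_{n,\phi}\mathcal U_{n,\phi}.$$
By (b₂) and Baire's theorem, the next proposition shows that $\mathcal R$ is a dense $G_\delta$ subset of $\mathcal F$.

**Proposition 2.2.** *Let $f_0\in\mathcal F$ satisfy $|f_0'(r)|\le C(1+|r|^{1/3})$. Given $n$, $\phi$ and $\eta>0$, there is $\psi\in\mathcal F$ such that $\|\psi\|_{\mathcal F}<\eta$, $f_0+\psi\in\mathcal U_{n,\phi}$, and*
$$r\psi(r)<0,\qquad \frac43\le\frac{r\psi'(r)}{\psi(r)}\le5+\eta\qquad(r\ne0). \tag{2.3}$$
*Moreover, $r\psi'(r)/\psi(r)=4/3$ for large $|r|$.*

*Proof.* The parameters are chosen in the order in which they appear.

**Step 1.** *We produce the source with one point charge.*

Put
$$\Gamma(x)=\Big(\frac1{|x|}-\frac3{2\delta}+\frac{|x|^2}{2\delta^3}\Big)1_{B_\delta}(x),\qquad c_0(s)=-\frac{\delta^3}3\phi(s),\qquad w_0(s)=c_0(s)\Gamma.$$
The function $\Gamma$ vanishes together with its gradient on $\partial B_\delta$, and $0\le\Gamma\le1/|x|$. For functions with poles, we write $\Delta_0$ for the Laplacian computed away from the poles. Then $-\Delta_0w_0=\phi(s)1_{B_\delta}$.

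Let $X=C^1(I;L^{8/3}(B_2))$. For $w\in X$, extended by zero, the assumption on $f_0$ gives
$$\sup_s\big(\|w\|_2+\|\partial_sw\|_2\big)+\sup_{s,d}\|f_0(s+d+w)-f_0(s+d)\|_2\le C\big(\|w\|_X+\|w\|_X^{4/3}\big). \tag{2.4}$$
Also $\|w_0\|_X\le C\delta^3$. These constants do not depend on $\delta$. We can therefore fix $\delta<1/n$ and $0<\eta_1<\delta^{3/2}/(2n)$ so that the right side of (2.4) is less than $\delta^{3/2}/(2n)$ whenever $\|w-w_0\|_X\le\eta_1$. Fix $0<\rho<\min\{\delta/2,\delta^3/n^2\}$.

It remains to find $\psi$ with the stated bounds, and $w\in C^1(I;H^2(\mathbb R^3))$ vanishing outside $B_{2\delta}$, such that
$$\|w-w_0\|_X\le\eta_1,\qquad \sup_{s,d}\|-\Delta w+\psi(s+d+w)-\psi(s+d)+\Delta_0w_0\|_2\le\eta_1. \tag{2.5}$$

**Step 2.** *We split the charge into two large charges.*

Fix a smooth odd function $h$ with $h(v)=3v^5$ for $|v|\le3$. We require $4/3\le vh'(v)/h(v)\le5$ for $v\neq0$, with this quotient equal to $4/3$ for $|v|\ge4$. Then $h\in\mathcal F$. Choose $\Lambda\geq1$ with
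$$\Lambda^{-2}\sup|h'''|<\eta/2. \tag{2.6}$$
Next choose an affine function $\lambda(s)$ such that $c_1=c_0+\lambda$ and $c_2=-\lambda$ satisfy
$$c_1\ge\Lambda,\qquad c_2\le-\Lambda,\qquad c_1'>0>c_2'\qquad\text{on }I.$$
Let $x_1=0$ and $x_2\in B_\rho\setminus\{0\}$, and put
$$w_1(s,x)=c_1(s)\Gamma(x-x_1)+c_2(s)\Gamma(x-x_2).$$
Translations are continuous in $L^{8/3}$ and in $L^2$. So we can fix $x_2$ close enough to $0$ that
$$\|w_1-w_0\|_X+\sup_s\|\Delta_0w_1-\Delta_0w_0\|_2\le\eta_1/3. \tag{2.7}$$

**Step 3.** *We write the regular part at each pole as a function of the charge.*

Choose $r_0>0$ so that the closures of the balls $B(x_j,2r_0)$, $j=1,2$, are disjoint and lie in $B_\rho$. Let $\chi_j\in C_c^\infty(B(x_j,2r_0))$ equal $1$ on $B(x_j,r_0)$. The function $s+w_1-c_j(s)/|x-x_j|$ is smooth on $I\times B(x_j,2r_0)$. Denote its value at $x=x_j$ by $a_j(s)$.

The maps $1/c_1$ and $1/c_2$ are diffeomorphisms of $I$ onto disjoint compact intervals that do not contain $0$. By the Weierstrass theorem, there is a finite sum
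$$A(c)=\sum_{m\ge2}A_mc^{-m}$$
for which both functions $A\circ c_j-a_j$ are as small as we wish in $C^1(I)$. Put
$$w_2=w_1+\sum_{j=1}^2\big(A(c_j(s))-a_j(s)\big)\chi_j,$$
and fix $A$ so that
$$\|w_2-w_1\|_X+\sup_s\|\Delta_0w_2-\Delta_0w_1\|_2\le\eta_1/3. \tag{2.8}$$
On $B(x_j,r_0)$ we now have
$$s+w_2=\frac{c_j(s)}{|x-x_j|}+A(c_j(s))+\beta_j(s,x),\qquad|\beta_j|\le C|x-x_j|, \tag{2.9}$$
where $\beta_j$ is smooth and $\Delta\beta_j=\Delta_0w_2$.

**Step 4.** *We replace the poles by spikes and define $\psi$.*

From now on, constants may depend on all the choices made so far, but not on $s$, $d$ or the last parameter $\varepsilon>0$. Let
$$U(z)=(1+|z|^2)^{-1/2},\qquad U_c(z)=c^{-1}U(z/c^2)\quad(c\neq0).$$
Then $-\Delta U_c=3U_c^5$ and $|U_c|\le1/|c|$. With $\Psi_m$ and $\kappa_m>0$ from Lemma A.1, define
$$P(v)=\sum_{m\geq2}\frac{A_m}{\kappa_m}v^{m+4},\qquad \Psi^c(z)=\sum_{m\geq2}\frac{A_m}{\kappa_m}c^{-m}\Psi_m(z/c^2).$$
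By scaling,
$$-\Delta\Psi^c=15U_c^4\Psi^c+P(U_c). \tag{2.10}$$
Put
$$R_\varepsilon(c,x)=\varepsilon^{-1}U_c(x/\varepsilon)+\Psi^c(x/\varepsilon)-\frac c{|x|}-A(c),\qquad w=w_2+\sum_{j=1}^2\chi_jR_\varepsilon(c_j(s),x-x_j).$$
By (2.9) the poles cancel. Thus $w\in C^1(I;H^2(\mathbb R^3))$, and $w$ vanishes outside $B_{2\delta}$.

Note that $\varepsilon^{-1}U_c(x/\varepsilon)=c(|x|^2+\varepsilon^2c^4)^{-1/2}$. Together with (A.1) and (2.10), this gives two facts, uniformly for $c\in c_1(I)\cup c_2(I)$:

- $|R_\varepsilon|+|\partial_cR_\varepsilon|\le C/|x|$ on $B_2$;
- $R_\varepsilon$, $\partial_cR_\varepsilon$, $\nabla R_\varepsilon$ and $\Delta R_\varepsilon$ tend to $0$ as $\varepsilon\to0$, uniformly on compact subsets of $\mathbb R^3\setminus\{0\}$.

In particular,
$$\|w-w_2\|_X\to0\qquad\text{as }\varepsilon\to0. \tag{2.11}$$

Let $\chi\in C_c^\infty((-3,3))$ equal $1$ on $[-2,2]$, and define
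$$\psi(r)=-\varepsilon^{-3}\big[\Lambda^{-5}h(\Lambda\varepsilon r)+\varepsilon\chi(\Lambda\varepsilon r)P(\varepsilon r)\big].$$
The function $\psi$ and its first two derivatives vanish at $0$, and $\psi'''(r)=-\Lambda^{-2}h'''(\Lambda\varepsilon r)+O(\varepsilon)$. By (2.6), $\|\psi\|_{\mathcal F}<\eta$ for small $\varepsilon$.

Since $v^6$ divides $P(v)$, for $0<|\Lambda\varepsilon r|\le3$ we have $r\psi(r)<0$ and $r\psi'(r)/\psi(r)=5+O(\varepsilon)$. For larger $|r|$ only the term with $h$ remains. This proves (2.3) and the last assertion, for small $\varepsilon$. We also record that
$$\psi(r)=-\varepsilon^{-3}\big[3(\varepsilon r)^5+\varepsilon P(\varepsilon r)\big]\qquad\text{if }|\varepsilon r|\le2/\Lambda. \tag{2.12}$$
Hence $\psi\to0$ uniformly on bounded sets as $\varepsilon\to0$.

**Step 5.** *We estimate the residual.*

Outside the two balls $B(x_j,r_0)$, the function $w$ is bounded uniformly in $\varepsilon$, and $\Delta w-\Delta_0w_2\to0$ uniformly. On that set, $\psi(s+d+w)\to0$ uniformly. Moreover, $\psi(s+d)\to0$ uniformly on $\mathbb R^3$. Outside $B_{2\delta}$ these two terms cancel.

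On $B(x_j,r_0)$ we have $d=0$. Write $c=c_j(s)$ and $z=(x-x_j)/\varepsilon$. By (2.9) and (2.10),
$$\varepsilon(s+w)=U_c+\varepsilon(\Psi^c+\beta_j),\qquad -\Delta w+\Delta_0w_2=\varepsilon^{-3}\big[3U_c^5+15\varepsilon U_c^4\Psi^c+\varepsilon P(U_c)\big],$$
where $U_c$ and $\Psi^c$ are evaluated at $z$. Since $|U_c|\le1/\Lambda$, formula (2.12) applies at $r=s+w$ when $\varepsilon$ is small. On this ball,
$$|U_c|+\varepsilon\le C(1+|z|)^{-1},\qquad|\Psi^c|+|\beta_j|\le C,\qquad|\beta_j|\le C\varepsilon|z|.$$
Taylor's formula therefore gives
$$|-\Delta w+\Delta_0w_2+\psi(s+w)|\le C\varepsilon^{-3}\Big[\frac{\varepsilon|\beta_j|}{(1+|z|)^4}+\frac{\varepsilon^2}{(1+|z|)^3}\Big]\le\frac{C}{\varepsilon(1+|z|)^3}.$$
The $L^2$ norm in $x$ of the last expression is $O(\varepsilon^{1/2})$. Consequently,
$$\sup_{s,d}\|-\Delta w+\psi(s+d+w)-\psi(s+d)+\Delta_0w_2\|_2\to0.$$
Together with (2.7), (2.8) and (2.11), this yields (2.5) for small $\varepsilon$. □

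## 3. Collapse of the optimal control problem

We first show that, for $f\in\mathcal R$, reaction terms are free.

**Theorem 3.1.** *Let $f\in\mathcal R$ and $y\in Y$. Let $k:\Omega\times\mathbb R\to\mathbb R$ be a Borel function that vanishes for $x\notin\omega$, with $k(\cdot,y)\in L^2(Q)$. Then there are $y_j\in Y$, each equal to $y$ for $x$ outside a compact subset of $\omega$, such that*
$$y_j\to y\ \text{ in }W,\qquad \mathcal Sy_j\to\mathcal Sy+k(\cdot,y)\ \text{ in }L^2(Q).$$

*Proof.* We say that $\tilde y\in Y$ is an *$\eta$-modification of $y$ with source $\xi$* if $\tilde y=y$ for $x$ outside a compact subset of $\omega$ and
$$\|\tilde y-y\|_W+\|\mathcal S\tilde y-\mathcal Sy-\xi\|_Q<\eta.$$
When modifications are composed, the sources add and so do the errors.

**Step 1.** *Let $y\in Y$, let $O\subset\omega$ be open and nonempty, and let $g\in C_c^\infty(\mathbb R)$ and $\eta>0$. We find a compact set $\Sigma\subset O$ with $|\Sigma|\ge|O|/20$, and an $\eta$-modification of $y$ with source $1_\Sigma g(y)$.*

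Choose an open set $O_0\Subset O$ with $|O_0|>0.9|O|$. Let $\zeta\in C_c^\infty(O)$ equal $1$ near $\overline{O_0}$, and let $y^\sigma$ be a space-time mollification of the periodic extension of $y$. Then $y+\zeta(y^\sigma-y)\to y$ in $Y$ as $\sigma\to0$. Since $\mathcal S$ is continuous and $g$ is Lipschitz, we may assume that $y$ is smooth near $\mathbb R\times\overline{O_0}$.

Choose a polynomial $\phi$ with rational coefficients such that
$$|\phi(y)-g(y)|\le\eta/(2|Q|^{1/2})\qquad\text{on }[0,T]\times\overline{O_0}.$$
For large $n$, take an $(n,\phi)$-cell $(\delta,\rho,w)$ for $f$. Let $x_i$ be the points of $4\delta\mathbb Z^3$ with $\overline{B(x_i,2\delta)}\subset O_0$. There are at most $C\delta^{-3}$ of them, and the balls $B(x_i,2\delta)$ are disjoint. Put $\Sigma=\bigcup_i\overline{B(x_i,\delta)}$. As $n\to\infty$, we have $\delta\to0$ and
$$\liminf|\Sigma|\ge\frac\pi{48}|O_0|>\frac{|O|}{20}.$$

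Let $s_i(t)=y(t,x_i)$. Let $\chi\in C_c^\infty(B_2;[0,1])$ equal $1$ on $B_1$, and flatten $y$ near each $x_i$:
$$\hat y=y-\sum_i\chi\Big(\frac{x-x_i}\rho\Big)(y-s_i).$$
Each summand, its time derivative and its spatial derivatives up to order two are bounded by $C/\rho$. They are supported in a ball of volume $C\rho^3$. Hence
$$\|\hat y-y\|_Y^2\le C\delta^{-3}\rho\le C/n^2,$$
and so $\mathcal S\hat y\to\mathcal Sy$ in $L^2(Q)$ as $n\to\infty$.

On $B(x_i,2\delta)$ we have $\hat y=s_i+d_i$, where $|d_i|\le C\delta$ and $d_i=0$ on $B(x_i,\rho)$. For large $n$, we have $|s_i|\le n$ and $|d_i|\le1$. Define
$$\tilde y(t,x)=\hat y(t,x)+\sum_iw(s_i(t),x-x_i).$$
Then $\tilde y\in Y$. The difference $\mathcal S\tilde y-\mathcal S\hat y$ vanishes outside the balls $B(x_i,2\delta)$, and on the $i$-th ball it equals
$$s_i'\,\partial_sw-\Delta w+f(s_i+d_i+w)-f(s_i+d_i).$$
We square (2.1) and (2.2) and sum over $i$, to obtain
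$$\|\tilde y-\hat y\|_W+\Big\|\mathcal S\tilde y-\mathcal S\hat y-\sum_i\phi(s_i)1_{B(x_i,\delta)}\Big\|_Q\le C/n.$$
Finally, $|\phi(s_i)-\phi(y)|\le C\delta$ on $B(x_i,\delta)$. Thus $\tilde y$ is the required modification when $n$ is large.

**Step 2.** *We obtain the source $1_Og(y)$.*

Apply Step 1 to $y$ and $O$, obtaining $y^{(1)}$ and $\Sigma_1$. Apply it again to $y^{(1)}$ and $O\setminus\Sigma_1$, and continue. After $l$ steps, the uncovered part of $O$ has measure at most $(19/20)^l|O|$. The accumulated source is $\sum_{j\le l}1_{\Sigma_j}g(y^{(j-1)})$, where $y^{(0)}=y$. The function $g$ is bounded and Lipschitz. Choosing first $l$ large, and then the $l$ errors small, we obtain an $\eta$-modification with source $1_Og(y)$, for any $\eta>0$.

**Step 3.** *We treat a general $k$.*

By composing finitely many modifications, and using again that the functions involved are Lipschitz, we obtain every source $\sum_i1_{O_i}g_i(y)$ with $O_i\subset\omega$ open and $g_i\in C_c^\infty(\mathbb R)$.

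Let $\mu$ be the image of Lebesgue measure on $(0,T)\times\omega$ under the map $(t,x)\mapsto(x,y(t,x))$. It is a finite Borel measure on $\omega\times\mathbb R$, and $k\in L^2(\mu)$. The space $C_c(\omega\times\mathbb R)$ is dense in $L^2(\mu)$, and its elements are uniform limits of finite sums $\sum_i1_{O_i}(x)g_i(r)$. Hence $k(\cdot,y)$ is a limit in $L^2(Q)$ of sources already obtained. □

We now draw the consequences for $(P)$. Write $y_d=\sum_{j\in\mathbb Z}\hat y_je^{i\nu_jt}$ with $\nu_j=2\pi j/T$, so that $\hat y_0$ is the time average of $y_d$.

**Theorem 3.2.** *Let $f\in\mathcal R$.*

*(i) Suppose that $\omega=\Omega$. For every $z\in W$, there are admissible pairs converging to $(z,z')$ in $W\times L^2(Q)$. The identity (1.3) holds, that is,*
$$\inf J=T\sum_{j\in\mathbb Z}\frac{\alpha\nu_j^2}{1+\alpha\nu_j^2}\|\hat y_j\|_2^2. \tag{3.1}$$
*Every $L^2$-local minimizer is optimal. If $y_d$ does not depend on $t$, there is no such minimizer unless $y_d\in H^2(\Omega)\cap V$ and $-\Delta y_d+f(y_d)=0$.*

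*(ii) Let $\omega$ be arbitrary. If $\hat y_0|_\omega\notin H^2(\omega)$, then $(P)$ has no $L^2$-local minimizer, and in particular no optimal pair. These targets form a dense $G_\delta$ subset of $L^2(Q)$.*

*Proof.* (i) Consider the functions
$$z(t,x)=\sum_{i=1}^ls_i(t)\zeta_i(x), \tag{3.2}$$
where the $s_i$ are smooth and $T$-periodic, and the $\zeta_i\in C_c^\infty(\Omega)$ have disjoint supports. They are dense in $W$. To see this, truncate the Fourier series in $t$ of an element of $W$. Approximate its finitely many coefficients in $H$ by step functions on a common grid of cubes. Then approximate the indicator of each cube by a test function supported in that cube.

For $z$ as in (3.2), let $a=\Delta\zeta_i/\zeta_i$ where $\zeta_i\ne0$, and let $a=0$ elsewhere. Since $\Delta\zeta_i=0$ a.e. on $\{\zeta_i=0\}$, we have $\Delta z=az$ a.e. With $k(x,r)=a(x)r-f(r)$, it follows that $k(\cdot,z)\in L^2(Q)$ and
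$$\mathcal Sz+k(\cdot,z)=z'.$$
Theorem 3.1 gives admissible pairs converging to $(z,z')$. By density, the same holds for every $z\in W$.

Put $J_0(z)=\|z-y_d\|_Q^2+\alpha\|z'\|_Q^2$. The approximation just proved gives $\inf J\le\min J_0$. By (1.2), $J(y,u)\ge J_0(y)$ for every admissible pair. This proves (1.3). Minimizing each Fourier mode separately gives (3.1).

Let $z$ minimize $J_0$, and let $(y,u)$ be admissible but not optimal. By convexity, $J_0((1-\tau)y+\tau z)<J(y,u)$ for $0<\tau\le1$. Approximating these states for small $\tau$ shows that $(y,u)$ is not an $L^2$-local minimizer. If $y_d$ does not depend on $t$, then $\inf J=0$, and the only possible optimal pair is $(y_d,0)$.

(ii) Let $(y,u)$ be an $L^2$-local minimizer, and let $\zeta\in C_c^\infty(\omega)$. Apply Theorem 3.1 to $y+\zeta$, with
$$k(x,r)=\Delta\zeta(x)+f(r-\zeta(x))-f(r).$$
Since $\mathcal S(y+\zeta)+k(\cdot,y+\zeta)=u$, we obtain $(y_j,\mathcal Sy_j)\to(y+\zeta,u)$. These pairs are admissible, because $y_j=y$ outside a compact subset of $\omega$. Therefore $J(y+\zeta,u)\ge J(y,u)$ whenever $\|\zeta\|_2$ is small. This forces
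$$\hat y_0=\frac1T\int_0^Ty(t)\,dt\qquad\text{a.e. in }\omega,$$
and the right side belongs to $H^2(\omega)$.

Finally, for each integer $l$, the set of targets with $\|\hat y_0\|_{H^2(\omega)}\le l$ is closed and nowhere dense in $L^2(Q)$. □

**Remark 3.3.** The second order conditions of [12] cannot detect the collapse. Take $\omega=\Omega$ and $y_d\equiv1$. Then $(P)$ amounts to minimizing
$$j_f(y)=\|y-1\|_Q^2+\alpha\|\mathcal Sy\|_Q^2\qquad\text{over }Y.$$
The functional $j_0$ is quadratic and strongly convex on $Y$. Since $Y\hookrightarrow L^6(Q)$, we have $j_f\to j_0$ in $C^2$ on bounded subsets of $Y$ as $\|f\|_{\mathcal F}\to0$. So for small $f$, the functional $j_f$ has a local minimizer $y^*$ with coercive Hessian. This Hessian is the second derivative of the Lagrangian of [12] on the critical cone, with costate $2\alpha\mathcal Sy^*$. Thus $(y^*,\mathcal Sy^*)$ satisfies the sufficient condition (1.15) of [12]. If in addition $f\in\mathcal R$, Theorem 3.2(i) shows that this pair is not an $L^2$-local minimizer and that $(P)$ has no optimal pair.

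## 4. Existence of optimal pairs and sharpness of the threshold

**Theorem 4.1.** *Assume (H1), (H2) and $\theta(f)<6$.*

*(i) Every weak local minimizer of $(P)$ is an $L^2$-local minimizer.*

*(ii) There is $\varepsilon_*>0$, depending only on $\Omega$ and $\theta(f)$, such that $(P)$ has an optimal pair whenever it has an admissible pair and $b(f)\inf J<\varepsilon_*T$.*

For $f(r)=-|r|^{p-1}r$ with $1<p<3$, part (ii) gives an optimal pair for all data. For $p=3$, it gives one in two cases:

- $\|y_d\|_Q^2<\varepsilon_*T$, with $\omega$ and $\alpha$ arbitrary. Here we use that $(0,0)$ is admissible.
- $\omega=\Omega$, $y_d$ is arbitrary, and $\alpha$ is small enough in terms of $y_d$. Here we use that $Y$ is dense in $L^2(Q)$.

**Theorem 4.2.** *There is a strictly decreasing $f\in\mathcal R$, of arbitrarily small norm in $\mathcal F$, that satisfies $f(0)=0$, (H2) and $\theta(f)=6$.*

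We first prove two a priori estimates under the assumptions of Theorem 4.1. Write $\varphi=-f$, $\Phi=-F$ and $\theta_2=(\theta(f)+6)/2<6$. There is $\theta_1>2$ such that
$$0<\theta_1\Phi(r)\le r\varphi(r)\le\theta_2\Phi(r)\qquad\text{for large }|r|. \tag{4.1}$$
In particular, $r^2=o(\Phi(r))$ and $\varphi(r)=o(\Phi(r))$ as $|r|\to\infty$. Set
$$e(y)=|\nabla y|^2+|\Phi(y)|.$$

**Proposition 4.3.** *There is $\varepsilon_0\in(0,1)$, depending only on $\Omega$ and $\theta_2$, with the following property. For any $B>b(f)$ and $K>0$, the set of $y\in H^2(\Omega)\cap V$ such that*
$$\|\Delta y+\varphi(y)\|_2\le K,\qquad B\int_{\{|y|>K\}}y^2\,dx\le\varepsilon_0 \tag{4.2}$$
*is bounded in $V$.*

*Proof.* Replacing $y$ by $\sqrt B\,y$ and $\varphi(r)$ by $\sqrt B\varphi(r/\sqrt B)$, and changing $K$, we may assume that $B=1$. Enlarging $K$ preserves (4.2). So we may also assume that $|\varphi(r)|\le|r|^3$ and $|\Phi(r)|\le r^4$ for $|r|\ge K$.

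Put $\xi=-\Delta y-\varphi(y)$, $E=\int_\Omega e(y)$ and $\ell=E^{-1/2}$. We show that $E$ cannot be arbitrarily large. In this proof, $C$ depends only on $\Omega$ and $\theta_2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $E\to\infty$ and may depend on $f$ and $K$.

**Step 1.** *We choose a good shell.*

Let $G=(|y|-K)_+\operatorname{sgn}y$ and $e_0=|\nabla y|^21_{\{|y|\le K\}}$. Testing the equation for $y$ with $y-G$ gives
$$\int_\Omega e_0\le K\int_\Omega(|\varphi(y)|+|\xi|)=o(E).$$
Also $\int_\Omega G^2\le\varepsilon_0$. Thus, for large $E$,
$$\int_\Omega(e_0+\ell^{-2}G^2)\le2\varepsilon_0E.$$

Among the finitely many balls of Lemma A.2, choose one, $B(x_i,\rho_i)$, with $\int_{\Omega\cap B(x_i,\rho_i)}e(y)\ge E/C$. For large $E$, the annulus $\rho_i<|x-x_i|<2\rho_i$ contains at least $\rho_i/(10\ell)$ disjoint shells of width $5\ell$. By averaging, one of them has a middle radius $R$ for which the sets
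$$S_j=\big\{x\in\Omega:\big||x-x_i|-R\big|<j\ell/2\big\},\qquad j=1,3,5,$$
satisfy
$$\int_{S_5}e(y)\le CE\ell,\qquad\int_{S_5}(e_0+\ell^{-2}G^2)\le C\varepsilon_0E\ell. \tag{4.3}$$

**Step 2.** *We show that the energy in $S_1$ is small.*

Let $\zeta$ be a radial cutoff that equals $1$ on $S_3$, vanishes on $\Omega\setminus S_5$, and satisfies $|\nabla\zeta|\le C/\ell$. Extended by zero, $\zeta G$ belongs to $H^1(\mathbb R^3)$. Since $E\ell=1/\ell$, (4.3) gives
$$\|\nabla(\zeta G)\|_2^2\le C/\ell,\qquad\|\zeta G\|_2^2\le C\varepsilon_0\ell.$$
By the inequality $\|v\|_4^4\le C\|v\|_2\|\nabla v\|_2^3$, we get $\int_{S_3}G^4\le C\varepsilon_0^{1/2}E\ell$. As $|S_3|\le C\ell$, it follows that
$$\int_{S_3}\big(|\Phi(y)|+|\varphi(y)G|\big)\le C\varepsilon_0^{1/2}E\ell+O(\ell). \tag{4.4}$$

Let $\zeta_1$ be a similar cutoff between $S_1$ and $S_3$. Testing the equation with $\zeta_1^2G$ and using Young's inequality, we find
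$$\int_{S_1}|\nabla G|^2\le C\int_{S_3}\big(\ell^{-2}G^2+|\varphi(y)G|+\ell^2\xi^2\big).$$
Since $|\nabla y|^2=e_0+|\nabla G|^2$, (4.3) and (4.4) yield
$$\int_{S_1}e(y)\le C\varepsilon_0^{1/2}E\ell+O(\ell).$$

**Step 3.** *We conclude.*

By the choice of the ball and Lemma A.2,
$$E\le C\varepsilon_0^{1/2}E+O(E^{1/2}).$$
Fix $\varepsilon_0$ so that $C\varepsilon_0^{1/2}\le1/2$. Then $E$ is bounded. □

**Proposition 4.4.** *For any $B>b(f)$ and $K>0$, the set of $y\in Y$ such that*
$$\|\mathcal Sy\|_Q\le K,\qquad B\int_{Q\cap\{|y|>K\}}y^2\,dx\,dt\le\varepsilon_0T/2 \tag{4.5}$$
*is bounded in $Y$.*

*Proof.* Here $C$ may depend on everything except $y$. Put $v=\mathcal Sy$ and $\xi=v-y'=-\Delta y-\varphi(y)$. By (1.2), $\|y'\|_Q\le K$ and $\|\xi\|_Q\le2K$.

The inequality $B\int_{\{|y(t)|>K\}}y(t)^2\le\varepsilon_0$ fails on a set of times of measure at most $T/2$. The inequality $\|\xi(t)\|_2\le4K/\sqrt T$ fails on a set of measure at most $T/4$. At some time $t_0$ both hold, and Proposition 4.3 gives $\|y(t_0)\|_V\le C$.

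Since $\int_0^T|\mathcal E'|\le2K^2$ by (b₁), we obtain $\mathcal E(t)\le C$ for all $t$. The bound on $y'$ gives $\|y(t)\|_2\le C$ for all $t$. By (4.1),
$$\theta_1\mathcal E-\langle\xi,y\rangle_H=\Big(\frac{\theta_1}2-1\Big)\|\nabla y\|_2^2+\int_\Omega\big(y\varphi(y)-\theta_1\Phi(y)\big)\ge\Big(\frac{\theta_1}2-1\Big)\|\nabla y\|_2^2-C.$$
Hence $M(t)=1+\|\nabla y(t)\|_2^2$ satisfies $M\le C(1+\|\xi\|_2)$, and so $\int_0^TM^2\,dt\le C$.

Multiplying the equation by $-\Delta y$ and using $V\subset L^6(\Omega)$, we get
$$M'+\|\Delta y\|_2^2\le\|v+\varphi(y)\|_2^2\le C\|v\|_2^2+CM^2\cdot M.$$
Extend $y$ periodically. Gronwall's lemma on $[t_0,t_0+T]$ bounds $M$, and integration then bounds $\|\Delta y\|_Q$. □

*Proof of Theorem 4.1.* We use the following fact twice. If $y_j\rightharpoonup y$ in $Y$, then $y_j\to y$ in $L^6(Q)$. Hence $f(y_j)\to f(y)$ strongly and $\mathcal Sy_j\rightharpoonup\mathcal Sy$ weakly in $L^2(Q)$.

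(i) Suppose that $(y^*,u^*)$ is admissible and is not an $L^2$-local minimizer. Then there are admissible pairs with $y_j\to y^*$ in $L^2(Q)$ and $J(y_j,u_j)<J(y^*,u^*)$. In particular,
$$\limsup\|u_j\|_Q\le\|u^*\|_Q.$$
The functions $y_j^2$ are uniformly integrable. So, for a fixed $B>b(f)$, (4.5) holds for all $j$ with one sufficiently large $K$.

By Proposition 4.4, $y_j\rightharpoonup y^*$ in $Y$, and thus $u_j\rightharpoonup u^*$. The inequality between the norms makes the latter convergence strong. Therefore $(\partial_t-\Delta)(y_j-y^*)\to0$ in $L^2(Q)$. For periodic functions, this gives $y_j\to y^*$ in $Y$. Hence $(y^*,u^*)$ is not a weak local minimizer.

(ii) Take $\varepsilon_*=\varepsilon_0/8$, and choose $B>b(f)$ with $4B\inf J<\varepsilon_0T/2$. If $|y|>K$, then either $|y|\le2|y-y_d|$ or $K<|y|\le2|y_d|$. Consequently,
$$\int_{Q\cap\{|y|>K\}}y^2\le4J(y,u)+4\int_{Q\cap\{|y_d|>K/2\}}y_d^2.$$
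For $K$ large, the tail of any minimizing sequence therefore satisfies (4.5). A subsequence converges weakly in $Y\times L^2(Q)$. Its limit is admissible by the fact above, and it is optimal by weak lower semicontinuity of $J$. □

*Proof of Theorem 4.2.* List the sets $\mathcal U_{n,\phi}$ as $\mathcal U_1,\mathcal U_2,\dots$, and let $f_0=0$. Using Proposition 2.2 with $\eta=\eta_j$, define inductively
$$f_j=f_{j-1}+\psi_j\in\mathcal U_j.$$
This is possible because each $\psi_j$ is a multiple of $|r|^{1/3}r$ for large $|r|$. The sets $\mathcal U_j$ are open. So we can let $\eta_j$ decrease so fast that $f=\sum_j\psi_j$ converges in $\mathcal F$, has norm as small as desired, and belongs to every $\mathcal U_j$. Then $f\in\mathcal R$ and $f(0)=0$.

For $r\neq0$, all the $\psi_j(r)$ have the sign of $-r$. Thus $rf'/f$ is a weighted mean of the quotients $r\psi_j'/\psi_j$. In particular $rf'/f\ge4/3$, and $f$ is strictly decreasing. For each $l$, the first $l$ quotients equal $4/3$ when $|r|$ is large, and the others are at most $5+\eta_l$. Hence
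$$\limsup_{|r|\to\infty}rf'(r)/f(r)\le5.$$
Integrating $(rf)'=(1+rf'/f)f$, we obtain (H2) and $\theta(f)\le6$.

Suppose that $\theta(f)<6$. Since $b(f)=0$ and $(0,0)$ is admissible, Theorem 4.1(ii) would give an optimal pair for every target. This contradicts Theorem 3.2(ii). Therefore $\theta(f)=6$. □

## Appendix A

**Lemma A.1.** *Let $U(z)=(1+|z|^2)^{-1/2}$, and let $m\ge2$ be an integer. There are a smooth radial function $\Psi_m$ on $\mathbb R^3$ and a constant $\kappa_m>0$ such that $-\Delta\Psi_m=15U^4\Psi_m+U^{m+4}$ and*
$$|\Psi_m(z)-\kappa_m|+(1+|z|)|\nabla\Psi_m(z)|\le C(1+|z|)^{-1}. \tag{A.1}$$

*Proof.* Write $r=|z|$, and let $g$ solve
$$g''=-15U^4g-rU^{m+4},\qquad g(0)=g'(0)=0.$$
This function is smooth and odd in $r$, so $\Psi_m=g/r$ is a smooth radial solution of the equation. We have $|g(r)|\le r\max_{[0,r]}|g'|$, and $rU^4$ is integrable on $(0,\infty)$. By Gronwall's lemma, $g'$ is bounded. Then $g''=O(r^{-3})$, so that $g'=\kappa_m+O(r^{-2})$ and $g=\kappa_mr+O(1)$ for some constant $\kappa_m$. This gives (A.1).

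To compute $\kappa_m$, recall that $U_c(z)=c^{-1}U(z/c^2)$, and put
$$Z=\partial_cU_c|_{c=1}=(|z|^2-1)(1+|z|^2)^{-3/2}.$$
Then $-\Delta Z=15U^4Z$, and $r^2Z'(r)\to-1$ as $r\to\infty$. Green's formula on large balls gives
$$-4\pi\kappa_m=\int_{\mathbb R^3}ZU^{m+4}=\frac1{m+5}\,\frac d{dc}\Big|_{c=1}\int_{\mathbb R^3}U_c^{m+5}=\frac{1-m}{m+5}\int_{\mathbb R^3}U^{m+5}<0.\qquad\square$$

**Lemma A.2.** *Assume (H1) and (4.1), with $\theta_1>2$ and $\theta_2<6$. There are finitely many balls $B(x_i,\rho_i)$ covering $\overline\Omega$ and a constant $C$, all depending only on $\Omega$ and $\theta_2$, and a constant $C_f$ that also depends on $f$, with the following property. Let $y\in H^2(\Omega)\cap V$ and $\xi=-\Delta y-\varphi(y)$. Let $\ell>0$ and $R$ satisfy $\rho_i\le R-\ell/2$ and $R+\ell/2\le2\rho_i$, and put $S=\{x\in\Omega:||x-x_i|-R|<\ell/2\}$. Then*
$$\int_{\Omega\cap B(x_i,\rho_i)}e(y)\le\frac C\ell\int_Se(y)+C\|\xi\|_2\|\nabla y\|_2+C_f.$$

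*Proof.* Near each $x_0\in\overline\Omega$ there is a $C^1$ vector field $X$ that is tangent to $\partial\Omega$ and satisfies $DX(x_0)=\mathrm{Id}$. If $x_0\in\Omega$, take $X=x-x_0$ on a ball inside $\Omega$. If $x_0\in\partial\Omega$, choose coordinates in which $x_0=0$ and $\partial\Omega$ is the graph $x_3=\gamma(x')$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Then take
$$X=\big(x',\ x_3-\gamma(x')+x'\cdot\nabla\gamma(x')\big).$$

Fix $\beta\in(1/2,3/\theta_2)$, and set
$$\mathcal P=\nabla y\cdot DX\nabla y-\tfrac12|\nabla y|^2\operatorname{div}X+\Phi(y)\operatorname{div}X+\beta\big(|\nabla y|^2-y\varphi(y)\big).$$
Where $DX=\mathrm{Id}$, (4.1) gives
$$\mathcal P\ge(\beta-\tfrac12)|\nabla y|^2+(3-\beta\theta_2)|\Phi(y)|-C_f.$$
By continuity of $DX$, we have $\mathcal P\ge e(y)/C-C_f$ on a ball $B(x_0,2\rho_0)$ whose radius does not depend on $y$ or $f$, except through $\theta_2$. Extract a finite cover of $\overline\Omega$ from the balls $B(x_0,\rho_0)$.

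Let $\zeta$ be a radial cutoff with values in $[0,1]$, equal to $1$ on $B(x_i,R-\ell/2)$ and to $0$ outside $B(x_i,R+\ell/2)$, with $|\nabla\zeta|\le C/\ell$. Since $X$ is tangent to $\partial\Omega$, the function $\zeta(X\cdot\nabla y+\beta y)$ belongs to $V$. We test the equation for $y$ with it and integrate by parts. The boundary terms vanish, and we obtain
$$\int_\Omega\zeta\mathcal P\le\int_\Omega\zeta\xi(X\cdot\nabla y+\beta y)+\frac C\ell\int_S\big(|\nabla y|^2+|\Phi(y)|+y^2\big).$$
Since $y^2\le|\Phi(y)|+C_f$ and $|S|\le C\ell$, the claim follows from the lower bound on $\mathcal P$ and Poincaré's inequality. □
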